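# Tail Thresholds for Identifiability in Weibull Mixtures with Finitely Many Shape Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Heckman–Singer duration model for a population of finitely many unobserved types, each with its own Weibull shape and its own unknown distribution for the frailty $V$. With one type, a finite mean for $V$ identifies the model. With two or more, finiteness of all moments is not enough. For every finite set of admissible shapes we find a threshold $\gamma^*$ such that an exponential moment for $V^\gamma$ identifies the model when $\gamma>\gamma^*$ and fails to do so when $\gamma<\gamma^*$. The threshold is arithmetic: for two shapes in the ratio $p/q>1$, in lowest terms, it equals $q/(p+q-2)$. When the shapes and their number are unknown, $\gamma=1$ is the smallest exponent that suffices if the true shapes have pairwise irrational ratios. For arbitrary shapes and at most $k$ types, the exponent required is $(\log k)^{1+o(1)}$.

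*AMS subject classifications.* Primary 62E10; secondary 62N01, 30D20, 11B25.

*Key words and phrases.* Weibull semiparametric mixture, frailty, identifiability, sets of multiples.

## 1. Introduction

In the model of Heckman and Singer (1984), taken without covariates, an observed duration has the form $T=[W\exp(Y)]^\theta$. Here $W$ is a standard exponential variable, $Y$ is an independent variable with unknown distribution, and $1/\theta$ is the Weibull shape. Jewell (1982) pointed out that $\theta$ cannot be recovered if $Y$ is unrestricted. Heckman and Singer obtained identification by requiring the frailty $V=\exp(-Y)$ to have a finite mean. Ishwaran (1996) embedded the model in the location mixtures $\theta(X+Y)$. He showed that exponential moments of $Y$ identify $\theta$, and that their order limits the rate of estimation.

In this work individuals differ in frailty, but they all share one $\theta$. We ask what becomes of the identifying constraint when there are several unobserved types, each following a Heckman–Singer model of its own. Thus

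$$\log T=\Theta(\log W+Y),\qquad \Theta\in D,\tag{1}$$

where $D$ is a finite subset of $(0,\infty)$ and $W$ is independent of $(\Theta,Y)$. The distribution of $Y$ may depend on $\Theta$. Given $\Theta=\theta$ and $V=v$, the survival function of $T$ is $\exp(-vt^{1/\theta})$.

Ishwaran's constraints turn out to be insufficient, at every order, as soon as $D$ has two elements. The relevant constraints are

$$\mathbb P\exp(cV^\gamma)<\infty\quad\text{for some }c>0.\tag{2}$$

Gamma and inverse Gaussian frailties satisfy (2) with $\gamma=1$, and bounded frailties satisfy it for every $\gamma$. A log-normal frailty satisfies it for no $\gamma>0$.

Our main result, Theorem 9, determines the critical exponent $\gamma^*(D)$ for every finite $D$. It is expressed through the linear relations among the functions $1/\sin(\theta z)$, $\theta\in D$, with trigonometric polynomials as coefficients. For $\theta_1>\theta_2$ it gives

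$$\gamma^*(\{\theta_1,\theta_2\})=\begin{cases}\dfrac{q}{p+q-2},&\text{if }\theta_1/\theta_2=p/q\text{ in lowest terms},\\[2ex] \dfrac{\theta_2}{\theta_1+\theta_2},&\text{if }\theta_1/\theta_2\text{ is irrational}.\end{cases}\tag{3}$$

The tail condition needed is therefore discontinuous at every rational ratio. For the Weibull shapes $1,2,3$ the threshold is $6/5$, so even frailties with tails lighter than exponential can leave the proportions of the types undetermined.

Two further results treat unknown shapes. Theorem 23 assumes that the true shapes have pairwise irrational ratios, which includes the case of one type. It shows that (2) with $\gamma=1$ identifies the model against competitors with any finite number of types, and that no smaller exponent does. Theorem 25 allows arbitrary shapes. With at most $k$ types the exponent required is then $(\log k)^{1+o(1)}$, so no single $\gamma$ serves for all $k$. We do not decide the case $\gamma=\gamma^*(D)$ in Theorem 9, and we do not study rates of estimation.

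The known results for several shapes, as far as we are aware, restrict the mixing distribution much more severely. Finite Weibull mixtures are identifiable, even in a strong sense [Ho and Nguyen (2015)]. For the logistic kernel, the preprint arXiv:2612.10568 proves identifiability with finitely many scales and compactly supported locations, and gives a counterexample with unbounded locations. Nguyen and Nguyen (2026) study which compact parameter sets identify normal location–scale mixtures. Le, Bariletto, Rinaldo and Ho (2026) derive nonidentifiability from differential equations satisfied by a kernel. The closest classical analogue of (2) is Hardy's (1917) condition, $\gamma=1/2$, for the Stieltjes moment problem.

Section 2 defines the threshold and evaluates it in several cases. Section 3 constructs indistinguishable mixtures below the threshold, and Section 4 proves identifiability above it. Section 5 deals with unknown shapes.

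Expectations are written in linear functional form, as in (2). We write $r=x+iy$ for a complex variable and put $\beta=1/\gamma-1$. Positive constants $C$ and $c$ may change from line to line.

## 2. The threshold

Let $\mathscr G(D,\gamma)$ be the class of laws for $(\Theta,V)$ on $D\times(0,\infty)$ that satisfy (2). A class is *identified* if distinct members give distinct distributions for $T$.

Take two members of $\mathscr G(D,\gamma)$, and let $\mu_\theta$ be the restriction of their difference to $\{\Theta=\theta\}$. For $x\ge0$ define

$$A_\theta(r)=\int v^{\theta r}\,d\mu_\theta(v),\qquad B_\theta(r)=\frac{\theta A_\theta(r)}{\Gamma(1+\theta r)}.\tag{4}$$

For imaginary $r$, the two values of $\mathbb PT^{-r}$ differ by $\sum_\theta\Gamma(1-\theta r)A_\theta(r)$. By the reflection formula for the gamma function, the two distributions for $T$ agree if and only if

$$\sum_{\theta\in D}\frac{B_\theta(r)}{\sin(\pi\theta r)}=0\tag{5}$$

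for all imaginary $r\neq0$. We shall find that solutions of (5) are governed by its polynomial solutions.

By a trigonometric polynomial we mean a finite sum $\sum_\xi c_\xi e^{i\xi z}$ with arbitrary real frequencies $\xi$. Its degree is the largest $|\xi|$ with $c_\xi\ne0$.

**DEFINITION 6.** A *relation* on $D$ is a family $P=(P_\theta)_{\theta\in D}$ of trigonometric polynomials, not all zero, such that

$$\sum_{\theta\in D}\frac{P_\theta(z)}{\sin(\theta z)}\equiv0.\tag{7}$$

Let $S(P)=\{\theta:P_\theta\ne0\}$, and put

$$b(P)=\max_{\theta\in S(P)}(2\deg P_\theta-\theta),\qquad \gamma(P)=\min_{\theta\in S(P)}\frac{\theta}{\theta+b(P)}.\tag{8}$$

The denominators are nonnegative, and $\theta/0$ is read as $\infty$. The *threshold* $\gamma^*(D)$ is the supremum of $\gamma(P)$ over all relations on $D$. It is $0$ when $D$ is a single point.

**THEOREM 9.** *Let $D\subset(0,\infty)$ be finite.*

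(i) *If $0<\gamma<\gamma^*(D)$, two members of $\mathscr G(D,\gamma)$ give the same distribution for $T$ but different distributions for $\Theta$. Both can be chosen so that $\mathbb P\exp(sY)<\infty$ for every real $s$.*

(ii) *If $\gamma>\gamma^*(D)$, then $\mathscr G(D,\gamma)$ is identified.*

Part (ii) needs no assumption on small values of $V$. The examples in part (i) have finite exponential moments of $Y$ on both sides, of every order.

To evaluate the threshold we count the poles in (7) that belong to only one term. This device is familiar from the argument of Mirsky and Newman on exact covering systems.

**LEMMA 10.** *Let $P$ be a relation and let $\theta\in S(P)$. Let $\varrho$ be the density of the integers $j$ for which $j\theta'/\theta$ is a noninteger for every other $\theta'\in S(P)$. Then $\deg P_\theta\ge\varrho\theta$.*

**PROOF.** For such a $j$, no other term of (7) has a pole at $\pi j/\theta$, so $P_\theta$ vanishes there. Apart from $j=0$ these integers form a periodic set. Hence the number $n(t)$ of zeros of $P_\theta$ in $|z|\le t$ is at least $2\varrho\theta t/\pi-O(1)$. Since $|P_\theta(z)|\le C\exp(\deg P_\theta\,|\Im z|)$, Jensen's formula gives

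$$\int_1^R \frac{n(t)}{t}\,dt\le \frac{2R}{\pi}\deg P_\theta+O(\log R).$$

Let $R\to\infty$. □

**COROLLARY 11.** *Formula (3) holds. If $D$ has at least two elements and their ratios are pairwise irrational, then*

$$\gamma^*(D)=\max_{\theta'<\theta}\frac{\theta'}{\theta+\theta'}<\frac12 ,$$

*where the maximum is over pairs in $D$. Finally, $\gamma^*(\{1,1/2,1/3\})=6/5$.*

**PROOF.** Suppose the ratios are irrational. Lemma 10 applies with $\varrho=1$, so $b(P)\ge\max S(P)$. Hence $\gamma(P)\le\theta'/(\theta+\theta')$, where $\theta$ and $\theta'$ are the largest and smallest members of $S(P)$. For any pair, equality holds for $P_\theta=\sin\theta z$ and $P_{\theta'}=-\sin\theta'z$.

The threshold is unchanged by rescaling $D$, so in the rational case of (3) we may take $D=\{p,q\}$. Lemma 10 gives $\deg P_p\ge p-1$. Thus $b(P)\ge p-2$ and $\gamma(P)\le q/(p+q-2)$. Equality holds for $P_p=\sin pz/\sin z$ and $P_q=-\sin qz/\sin z$.

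For the last assertion take $D=\{6,3,2\}$. The relation

$$\frac{1-2\cos2z}{\sin6z}+\frac{2\cos z}{\sin3z}-\frac1{\sin2z}=0\tag{12}$$

has $b(P)=-1$ and $\gamma(P)=6/5$. Relations supported on two points have $\gamma(P)\le1$ by (3). A relation with full support and $\gamma(P)>6/5$ would have $b(P)<-1$, and hence $\deg P_6<5/2$ and $\deg P_3<1$. But (7) reads

$$P_6+2\cos(3z)P_3+(1+2\cos4z)P_2=0 .$$

The first two terms would have degree less than $4$, while the third has degree at least $4$. □

## 3. Indistinguishable mixtures

We begin with $D=\{1,1/2\}$, where the construction is elementary. Fix $\gamma<1$. Choose a nonzero smooth function $\psi\ge0$, supported in $[1,2]$, whose Fourier transform is $O(\exp(-|v|^{\gamma}))$. Put

$$a(v)=\int\sin(v\omega)\psi(\omega)\,d\omega,\qquad a^\circ(v)=\int\omega e^{-v\omega^2}\psi(\omega)\,d\omega .$$

For $t>0$,

$$\int_0^\infty e^{-vt}a(v)\,dv=\int\frac{\omega\,\psi(\omega)}{\omega^2+t^2}\,d\omega=\int_0^\infty e^{-vt^2}a^\circ(v)\,dv.\tag{13}$$

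Normalize $\psi$ so that $\int_0^\infty|a|=1$. Consider the model with the single type $\theta=1$ and frailty density $|a|$. By (13), it gives the same $T$ as the model whose frailty subdensities are $|a|-a$ for $\theta=1$ and $a^\circ$ for $\theta=1/2$. Both models satisfy (2).

The relation behind (13) is $2\cos(z/2)/\sin z=1/\sin(z/2)$. To convert a general relation into mixing distributions we use the bound

$$\frac1{|\Gamma(1+r)|}\le\frac{e^{\pi|y|/2}}{\Gamma(1+x)}\le\Big(\frac ex\Big)^xe^{\pi|y|/2},\qquad x\ge0.\tag{14}$$

The first inequality follows from

$$\left|\frac{\Gamma(1+x)}{\Gamma(1+r)}\right|^2=\prod_{j\ge1}\Big(1+\frac{y^2}{(j+x)^2}\Big)\le\frac{\sinh\pi y}{\pi y}.$$

**PROOF OF THEOREM 9(i).** Choose a relation with $\gamma(P)>\gamma$, and write $S=S(P)$. Passing to real or imaginary parts does not decrease $\gamma(P)$, so we may assume that each $P_\theta$ is real on the real axis. By (8), there is a number $b$ with

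$$b(P)<b<\beta\theta\quad\text{for all }\theta\in S.$$

In particular $b+\theta>2\deg P_\theta\ge0$ on $S$. Put $\sigma=b+\sum_{\theta\in S}\theta>0$, and define the entire function

$$K(r)=\int_{-\infty}^\infty\exp(\sigma ru-\cosh u)\,du .$$

Moving the path to $\Im u=\pm(\pi/2-\eta)$, for small $\eta>0$, shows that

$$|K(r)|\le e^{-\sigma(\pi/2-\eta)|y|}\int\exp(\sigma xu-\sin\eta\cosh u)\,du .$$

For $x\ge1$ the last integral is at most $C\exp(\sigma x\log x+Cx)$.

Let $\nu$ be the least order of vanishing at $0$ among the $P_\theta$, $\theta\in S$. Define

$$A_\theta(r)=\frac{P_\theta(\pi r)K(r)}{\theta\,r^\nu\prod_{\theta'\in S\setminus\{\theta\}}\Gamma(1+\theta'r)}\tag{15}$$

for $\theta\in S$, and $A_\theta=0$ otherwise. These functions are entire and real on the real axis, and some $A_\theta(0)$ is nonzero. The corresponding $B_\theta$ in (4) are the $P_\theta(\pi r)$ multiplied by a common factor. They therefore satisfy (5).

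Take $\eta$ so small that $\kappa_\theta=\frac\pi2(b+\theta-2\deg P_\theta)-\sigma\eta$ is positive for every $\theta\in S$. By (14),

$$|A_\theta(r)|\le C\exp\big((b+\theta)x\log x+Cx-\kappa_\theta|y|\big),\qquad x\ge1.\tag{16}$$

By Stirling's formula, $A_\theta$ also decays exponentially in $|y|$ on every vertical strip. Hence

$$a_\theta(v)=\frac\theta{2\pi}\int_{-\infty}^\infty A_\theta(x+iy)\,v^{-\theta(x+iy)}\,dy$$

is real and does not depend on $x$. By Mellin inversion, $A_\theta$ is the transform (4) of $d\mu_\theta=a_\theta(v)\,dv/v$.

Since $x$ is arbitrary, $|\mu_\theta|$ has finite moments of all real orders. For large $v$, use (16) with $x=cv^{\theta/(b+\theta)}$ and $c$ small. This gives

$$|a_\theta(v)|\le C\exp\big(-cv^{\theta/(b+\theta)}\big),$$

and $\theta/(b+\theta)>\gamma$ because $b<\beta\theta$.

Letting $r\to0$ in $\sum_\theta\Gamma(1-\theta r)A_\theta(r)=0$ shows that the total mass $\sum_\theta A_\theta(0)$ is zero. The positive measures $(2|\mu_\theta|+\mu_\theta)_\theta$ and $(2|\mu_\theta|-\mu_\theta)_\theta$ thus have equal mass. After normalization they are members of $\mathscr G(D,\gamma)$ that give the same $T$. They assign different probabilities to any type with $A_\theta(0)\ne0$. □

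## 4. Identifiability above the threshold

Starting from two indistinguishable mixtures, we must produce a relation. This is done in two steps. We first examine (5) near points far out on the real axis, chosen in the manner of Pólya peaks, and obtain a solution that is bounded on the real line. We then replace that solution by trigonometric polynomials.

Let $\mathbb QD$ be the rational span of $D$, and define finitely supported coefficients $c_\theta(h)$, $h\in\mathbb QD$, by

$$\prod_{\theta'\in D\setminus\{\theta\}}\sin(\theta'z)=\sum_hc_\theta(h)e^{ihz}.$$

A *character* is a homomorphism from the additive group $\mathbb QD$ to the unit circle. It need not be continuous.

**LEMMA 17.** *Suppose that $\mathscr G(D,\gamma)$ is not identified. Then there is a real number $b$ with the following property. For each $\varepsilon>0$ there are a character $\chi$ and entire functions $\Phi_\theta$, not all zero, such that*

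$$\sum_{\theta\in D}\Phi_\theta(z)\sum_hc_\theta(h)\chi(h)e^{ihz}\equiv0.\tag{18}$$

*They satisfy $|\Phi_\theta(z)|\le\exp((\theta+b+\varepsilon)|\Im z|/2)$, and $\Phi_\theta\equiv0$ unless $-\theta\le b\le\beta\theta$.*

**PROOF.** Form the functions (4) from two distinct laws that give the same $T$. They are continuous for $x\ge0$, analytic for $x>0$, and not all zero. After the denominators in (5) are cleared, the left side vanishes on the imaginary axis. By reflection it vanishes on the whole half-plane.

Condition (2) bounds $|A_\theta(r)|$ by a multiple of $\sup_v v^{\theta x}\exp(-cv^\gamma)$. Together with (14), this gives

$$|B_\theta(r)|\le C\exp\big(\beta\theta\,x\log x+Cx+\pi\theta|y|/2\big).\tag{19}$$

Define

$$b_\theta=\limsup_{x\to\infty}\frac{\log|B_\theta(x)|}{x\log x}\le\beta\theta,\qquad b=\max_\theta b_\theta .$$

For a real number $a>b_\theta$, put $F_\theta(r)=B_\theta(r)\exp(-ar\log r)$. For real $L$, put

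$$m_\theta(L)=\max_{x\ge0}|F_\theta(x)|e^{Lx}<\infty .$$

On the imaginary axis, $|F_\theta(iy)|\le C_0\exp(\pi(\theta+a)|y|/2)$ for some constant $C_0$. We apply the Phragmén–Lindelöf principle [Boas (1954), Section 1.4] in each of the two quadrants to

$$F_\theta(r)\exp\big(Lr\pm i\pi(\theta+a)r/2\big).$$

This is permitted because (19) limits its growth to order one. We obtain

$$|F_\theta(r)|e^{Lx}\le\max\{C_0,m_\theta(L)\}\exp\big(\pi(\theta+a)|y|/2\big),\qquad x\ge0.\tag{20}$$

If $b_\theta<-\theta$, take $a=-\theta$. Then $F_\theta(r)e^{Lr}$ is bounded on the half-plane, and so it is bounded by its boundary estimate $C_0$. Letting $L\to\infty$ gives $B_\theta\equiv0$. Consequently $b_\theta\ge-\theta$ whenever $B_\theta\not\equiv0$, and $b$ is finite.

From now on take $a=b+\varepsilon$ for every $\theta$, and let $m(L)=\max_\theta m_\theta(L)$. Choose $\eta>0$ so that $b_\theta<b-3\eta$ whenever $b_\theta<b$. There are points $t_n\to\infty$ with

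$$\max_\theta|F_\theta(t_n)|\ge\exp\big(-(\varepsilon+\eta)t_n\log t_n\big).$$

With $L_n=(\varepsilon+2\eta)\log t_n$, it follows that $\log m(L_n)\ge\eta t_n\log t_n$. On the other hand, if $b_\theta<b$ then

$$\log m_\theta(L_n)\le C+\sup_{x\ge0}\big[L_nx-(\varepsilon+3\eta)x\log x\big]=o(t_n).$$

Thus $m_\theta(L_n)/m(L_n)\to0$ for these $\theta$.

Let $x_n$ be a point at which $m(L_n)$ is attained. We have $x_n\to\infty$, since along a bounded subsequence $\log m(L_n)$ would be $O(\log t_n)$. Define

$$\Phi_{\theta,n}(z)=\frac{F_\theta(r)e^{L_nr}}{m(L_n)},\qquad r=x_n+z/\pi .$$

By (20) and Montel's theorem, these functions converge along a subsequence, locally uniformly on $\mathbb C$, to entire functions $\Phi_\theta$ with the stated bound. The limits satisfy $\max_\theta|\Phi_\theta(0)|=1$. Also $\Phi_\theta\equiv0$ unless $b_\theta=b$, in which case $-\theta\le b\le\beta\theta$.

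Because $\mathbb QD$ is countable, along a further subsequence $\exp(i\pi hx_n)$ converges for every $h\in\mathbb QD$. The limit $\chi(h)$ is a character. The $\Phi_{\theta,n}$ differ from the $B_\theta$ by a common factor, so (5) gives

$$\sum_\theta\Phi_{\theta,n}(z)\sum_hc_\theta(h)e^{i\pi hx_n}e^{ihz}=0 .$$

Passing to the limit proves (18). □

The second step uses the comparison of volume with boundary that is standard for amenable groups; see, for example, Elek (2003).

**LEMMA 21.** *Let $\chi$ be a character. Suppose that entire functions $\Phi_\theta$, not all zero, satisfy (18), and that each nonzero one satisfies $|\Phi_\theta(z)|\le\exp(d_\theta|\Im z|)$ with $d_\theta\ge0$. Then for every $\varepsilon>0$ there is a relation $P$ such that $\Phi_\theta\not\equiv0$ and $\deg P_\theta\le d_\theta+2\varepsilon$ for each $\theta\in S(P)$.*

**PROOF.** By the Paley–Wiener theorem,

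$$\Phi_\theta(z)\Big(\frac{\sin(\varepsilon z/2)}z\Big)^2=\int p_\theta(\xi)e^{i\xi z}\,d\xi ,$$

where $p_\theta$ is continuous and vanishes for $|\xi|>d_\theta+\varepsilon$. Equation (18) becomes

$$\sum_{\theta,h}c_\theta(h)\chi(h)\,p_\theta(\xi-h)=0\quad\text{for all real }\xi .$$

The group generated by $D$ is free abelian. Take a basis and divide its first element by a suitable integer. This gives a group

$$H=\mathbb Z\omega_0\oplus\cdots\oplus\mathbb Z\omega_s,\qquad D\subset H\subset\mathbb QD,\qquad 0<\omega_0\le\varepsilon .$$

For every real $t$, the functions $u^t_\theta(\xi)=\overline{\chi(\xi)}\,p_\theta(\xi-t)$ on $H$ solve the system

$$\sum_{\theta,h}c_\theta(h)\,u_\theta(\xi-h)=0,\qquad\xi\in H.\tag{22}$$

Any nonzero finitely supported solution of (22) defines a relation through $P_\theta(z)=\sum_\xi u_\theta(\xi)e^{i\xi z}$. We obtain one by combining truncations of the $u^t$ with $|t|\le\varepsilon$, which ensures the required supports and degrees.

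Let $H_N$ consist of the elements of $H$ whose coordinates on $\omega_1,\dots,\omega_s$ are at most $N$ in absolute value. Fix $\theta_0$ with $p_{\theta_0}\not\equiv0$, and let $\zeta$ be the right endpoint of the support of $p_{\theta_0}$. The interval $(\zeta-\varepsilon/2,\zeta+\varepsilon/2]$ contains finitely many points $\xi_1<\dots<\xi_J$ of $H_N$, and $J\ge(2N+1)^s$.

Choose $\zeta'<\zeta$ with $p_{\theta_0}(\zeta')\ne0$, so close to $\zeta$ that $\zeta-\zeta'$ is less than $\varepsilon/2$ and less than every gap between the $\xi_j$. Put $t_j=\xi_j-\zeta'$, so that $|t_j|\le\varepsilon$. Then $u^{t_j}_{\theta_0}$ is nonzero at $\xi_j$ and vanishes at $\xi_{j+1},\dots,\xi_J$. The $J$ truncations $u^{t_j}1_{H_N}$ are therefore linearly independent. Each has finite support.

A truncation can violate (22) at $\xi$ only if $|\xi|\le C$ and the finitely many points $\xi-h$ occurring in (22) lie partly inside and partly outside $H_N$. There are $O(N^{s-1})$ such $\xi$, and none when $s=0$. For large $N$ their number is less than $J$. Some nonzero linear combination of the truncations then satisfies all of (22). □

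**PROOF OF THEOREM 9(ii).** Suppose that $\mathscr G(D,\gamma)$ is not identified. Apply Lemma 17, and then Lemma 21 with $d_\theta=(\theta+b+\varepsilon)/2$. We obtain a relation with

$$b(P)\le b+5\varepsilon\le\beta\theta+5\varepsilon\quad\text{for all }\theta\in S(P).$$

Hence $\gamma(P)\ge\min_{\theta\in D}\theta/(\theta/\gamma+5\varepsilon)$. Letting $\varepsilon\to0$ gives $\gamma^*(D)\ge\gamma$. □

## 5. Unknown shapes

When the shapes are unknown, a competing model may introduce types that the true model lacks. Example (13) does exactly this. It is the reason why the exponent below is $1$, although the threshold for a known set with irrational ratios is less than $1/2$.

**THEOREM 23.** *Let $G\in\mathscr G(D,1)$, where the elements of the finite set $D$ have pairwise irrational ratios. Let $G'\in\mathscr G(D',1)$ for any finite $D'$. If $G$ and $G'$ give the same distribution for $T$, then $G=G'$. This fails if the exponent $1$ is replaced by any $\gamma<1$, even when $D$ is a single point.*

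**PROOF.** The last assertion is the example (13). For the first, let $\mu_\theta$ be the components of $G'-G$. Thus $\mu_\theta\ge0$ when $\theta\notin D$. The transforms $\Lambda_\theta(u)=\int e^{-uv}d\mu_\theta(v)$ are analytic for $\Re u>-c$, and

$$\sum_\theta\Lambda_\theta(t^{1/\theta})=0,\qquad t>0 .$$

For small $t$, expand the sum in the powers $t^{j/\theta}$. The exponents form a discrete set, so the total coefficient of each power is zero.

Group the $\theta$ into classes, two being equivalent if their ratio is rational. Different classes share no positive exponent. The sum over each class is therefore constant for small $t$, and by analyticity for all $t>0$. Letting $t\to\infty$ shows that the constant is zero. We may thus treat one class at a time, and a class contains at most one member of $D$.

If $\theta\notin D$ and $\mu_\theta\ne0$, then $\Lambda_\theta$ contributes a nonzero multiple of $t^{1/\theta}$. To cancel it we must have $\mu_{j\theta}\ne0$ for some integer $j\ge2$. Repeating this step, we reach a member of $D$. After rescaling, that member is $1$ and

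$$\Lambda_1(t)=-\sum_{k\in\mathscr K}\Lambda_{1/k}(t^k),\tag{24}$$

where $\mathscr K\subset\{2,3,\dots\}$ is finite and each $\mu_{1/k}$ is positive and nonzero. It suffices to show that $\mathscr K$ is empty, for then $\mu_1=0$ as well.

Suppose it is not. Each $M_k(\rho)=\Lambda_{1/k}(-\rho^k)$ is a power series in $\rho$ with nonnegative coefficients. Let $\rho^*$ be the least of their radii of convergence. Identity (24) extends to $|t|<\rho^*$, $\Re t>-c$.

For $k\in\mathscr K$ consider the ray $t=\rho e^{i\pi/k}$. It lies in the closed right half-plane, where $\Lambda_1$ is analytic and bounded. If $k'/k$ is an odd integer, the term $k'$ of (24) equals $M_{k'}(\rho)$ on this ray. Otherwise $\Re t^{k'}\ge-(c_0\rho)^{k'}$ for a constant $0<c_0<1$, and the term has modulus at most $M_{k'}(c_0\rho)$.

If $\rho^*<\infty$, choose a $k$ that attains it. The terms of the second kind, and $\Lambda_1$, are analytic at $\rho^*e^{i\pi/k}$. Hence the sum of the $M_{k'}$ with $k'/k$ odd continues analytically past $\rho^*$. This sum has nonnegative coefficients and radius of convergence $\rho^*$, which contradicts Pringsheim's theorem [Titchmarsh (1939), Section 7.21].

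If $\rho^*=\infty$, each $M_k$ is entire and is not a polynomial. Its coefficients being nonnegative, $M_k(c_0\rho)=o(M_k(\rho))$ as $\rho\to\infty$. For each $\rho$ choose $k$ to maximize $M_k(\rho)$. Then (24) gives

$$|\Lambda_1(\rho e^{i\pi/k})|\ge(1-o(1))M_k(\rho)\to\infty ,$$

which contradicts the boundedness of $\Lambda_1$. □

Without the irrationality assumption, the required exponent grows with the number of types. Let

$$\gamma_k=\sup_{|D|\le k}\gamma^*(D),\qquad\mathscr G_k(\gamma)=\bigcup_{|D|\le k}\mathscr G(D,\gamma),$$

and let $p_j$ denote the $j$th prime.

**THEOREM 25.** *The class $\mathscr G_k(\gamma)$ is identified if $\gamma>\gamma_{2k}$, and is not identified if $0<\gamma<\gamma_k$. Moreover, as $k\to\infty$,*

$$(\log k)^{1-o(1)}\le\gamma_k\le\frac12\prod_{j<k}\Big(1-\frac1{p_j}\Big)^{-1}=O(\log k).$$

*The upper bound by the product holds for every $k$.*

In particular, finite mixtures with any number of types are identified if (2) is imposed for every $\gamma$, but not if it is imposed for only one. The lower bound comes from nearly equal integer shapes that have many multiples in common.

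**LEMMA 26.** *Let $0<\varepsilon<1/4$, and let $\mathscr M$ be a set of positive integers contained in an interval $[M,(1+\varepsilon)M]$. Let $\delta(\mathscr M)$ be the density of the integers divisible by some member of $\mathscr M$. If*

$$\delta(\mathscr M)<\varepsilon\sum_{m\in\mathscr M}\frac1m,\tag{27}$$

*then $\gamma^*(\{1/m:m\in\mathscr M\})\ge1/(5\varepsilon)$.*

**PROOF.** Let $Q$ be a common multiple of the numbers $2m$. Put $n_m=Q/m$ and $w=e^{2iz/Q}$, so that

$$\frac1{\sin(z/m)}=\frac{2i\,w^{n_m/2}}{w^{n_m}-1}.$$

Let $P_{1/m}$ be a linear combination of the powers $w^l$ with $|l|\le\varepsilon n_m$. In total there are at least $\varepsilon Q\sum1/m$ free coefficients.

The left side of (7) is then a rational function of $w$ that vanishes at infinity. Its only possible poles are simple ones at the points $e^{2\pi ij/Q}$ with $j$ divisible by some $m\in\mathscr M$. There are $Q\delta(\mathscr M)$ such points. By (27), a nonzero choice of coefficients makes every residue vanish, and so gives a relation.

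This relation has $\deg P_\theta\le2\varepsilon\theta$. Therefore, for each $\theta\in S(P)$,

$$\theta+b(P)\le\theta-\frac{1-4\varepsilon}{1+\varepsilon}\,\theta\le5\varepsilon\theta .\qquad\square$$

To verify (27) we adapt Erdős's (1935) method of counting prime factors, by which he showed that few integers have a divisor in $(M,2M]$; see also Ford (2008). Here the divisors are required to have unusually many prime factors, which is what produces the exponent $1-o(1)$.

**PROOF OF THEOREM 25.** Two members of $\mathscr G_k(\gamma)$ lie in a common class $\mathscr G(D,\gamma)$ with $|D|\le2k$. The first assertion thus follows from Theorem 9.

For the upper bound, let $P$ be a relation with $|S(P)|\le k$, and let $\theta=\max S(P)$. Each rational ratio $\theta'/\theta<1$, $\theta'\in S(P)$, has denominator at least $2$. Select a prime factor of each denominator. Every nonzero integer divisible by none of these at most $k-1$ primes is counted in Lemma 10. Hence

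$$\varrho\ge\prod_{j<k}(1-1/p_j),\qquad \gamma(P)\le\frac\theta{2\deg P_\theta}\le\frac1{2\varrho}.$$

Mertens' theorem gives the order $\log k$.

For the lower bound, let $N$ be a large integer and put

$$\lambda=\sum_{p\le N}\frac1p=\log\log N+O(1).$$

Set

$$s=\lceil\sqrt\lambda\,\rceil,\qquad h=\lceil e^{4\sqrt\lambda}\rceil,\qquad\varepsilon=6(h+1)\lambda^se^{-\lambda}=e^{-\lambda+o(\lambda)} .$$

Let $e_j$ be the sum of $1/m$ over the products $m$ of $j$ distinct primes not exceeding $N$. Then $e_h>0$. Also $(j+1)e_{j+1}\le\lambda e_j$, so that

$$e_{h+s}\le e_h(\lambda/h)^s .$$

The products of $h$ such primes lie in $[1,N^h]$, which is covered by at most $3h\varepsilon^{-1}\log N$ intervals of the form $[M,(1+\varepsilon)M]$. The products lying in one of these intervals therefore form a set $\mathscr M$ with

$$\Sigma:=\sum_{m\in\mathscr M}\frac1m\ge\frac{\varepsilon e_h}{3h\log N}.$$

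We divide the multiples of members of $\mathscr M$ into two groups. Those with at least $h+s$ distinct prime factors up to $N$ have density at most

$$e_{h+s}\le\Sigma\,\frac{3h\log N}\varepsilon\Big(\frac\lambda h\Big)^s\le\Sigma\,e^{-2\lambda+o(\lambda)}<\frac{\varepsilon\Sigma}2 .$$

Here we used $h^s\ge e^{4\lambda}$.

Every other multiple has the form $mj$, where $m\in\mathscr M$ and $j$ is divisible by fewer than $s$ of the primes $p\le N$ that do not divide $m$. For a fixed $m$, these integers have density $m^{-1}\mathbb P\{Z<s\}$. The variable $Z$ is a sum of independent $\mathrm{Bin}(1,1/p)$ variables over those primes, and its mean lies between $\lambda-\log(h+1)$ and $\lambda$. By Markov's inequality,

$$\mathbb P\{Z<s\}\le\lambda^s\,\mathbb P\lambda^{-Z}\le\lambda^s\exp\big(-(1-1/\lambda)\mathbb PZ\big)\le\lambda^s(h+1)e^{1-\lambda}<\varepsilon/2 .$$

Summing over $m$ and adding the first group proves (27).

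Finally, $|\mathscr M|\le N^h$ and $\log\log(N^h)=(1+o(1))\lambda$. Given a large $k$, take the largest $N$ for which $N^h\le k$. Then $\lambda=(1+o(1))\log\log k$, and Lemma 26 gives

$$\gamma_k\ge\frac1{5\varepsilon}=(\log k)^{1-o(1)}.\qquad\square$$
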